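# The detection boundary of additive random projection ensembles in high dimensional MANOVA with many groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection tests for high-dimensional means usually compute one score from each projected data set and add the scores. The Bayes factor MANOVA of Zoh and Xie is of this kind: a projection casts a vote when its largest pairwise statistic exceeds a threshold. We determine how far such tests can be improved when one of $G\to\infty$ groups differs from the rest. We consider balanced normal samples with identity covariance, nonrandom cut-offs, and $N$ Haar projections from dimension $p$ to dimension $m$, where $\kappa=p/m\to\infty$ and $(\log G)^2=o(m)$. On a signal scale where the optimal detection boundary is $\sqrt{\log G}$, and for $N$ at most polynomial in $\kappa$, no real-valued score detects signals of smaller order than
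$$\min_{j\ge1}\sqrt j\,\{G(1+\kappa^j/N)\}^{1/(2j)}.$$
A vote built from paired Hotelling statistics attains this order when $m$ is a fixed fraction of their degrees of freedom. If $\kappa$ is at least a power of $G$, every voting rule needs superpolynomially many projections to come within a power of $\log G$ of the optimum, and the Zoh–Xie rule loses a power of $G$ for every $N$. In that regime, keeping a separate tally for each pair attains the optimal order with $N\asymp\kappa$.

## 1. Introduction

Hotelling's $T^2$ statistic is undefined when the dimension $p$ exceeds the error degrees of freedom. One remedy is to apply it to a random projection (RP) of the data. Since a single RP discards most of the data, many are drawn and their results are added. The quantity added may be the $T^2$ statistic [12], its $p$-value [17], a Cauchy transform of that $p$-value [13], or a vote based on a Bayes factor [20].

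Zoh and Xie [21] carried the voting approach to $G$ groups, with hypotheses
$$H_0:\ \mu_i=\mu_j\ \text{ for all }i<j\qquad\text{versus}\qquad H_1:\ \mu_i\ne\mu_j\ \text{ for some }i<j .$$
Their procedure has a feature that two-sample tests lack: it maximizes over pairs *within* each projection and then averages *across* projections. They prove consistency for fixed $G$ and a fixed number of projections when the projected mean difference diverges. Their first simulation setting has a single outlying group. Against such an alternative, a maximum should pay only a factor $\sqrt{\log G}$ for the number of groups, whereas a sum pays $\sqrt G$; see [1] for this contrast in the linear model. Tests for many groups and pairwise maximum tests without RPs are studied in [4] and [11], respectively.

Existing consistency results for RP ensembles, including the recent ones in [13, 16], show that an ensemble detects what a single projection detects. The closest lower bounds we know are those of Szabó, van der Vaart, Vuursteen and van Zanten [18]. They concern scalar statistics from *independent* studies, under moment and Hölder conditions. RP scores all come from the same data, so those bounds do not apply. Diakonikolas, Kane, Liu and Pittas [6] prove lower bounds for thresholded polynomials in a different problem, non-Gaussian component analysis. To our knowledge, no lower bound covering all scores is available for RP ensembles with a growing number of groups.

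We show that averaging across projections undoes the maximum over pairs, and we find how much can be recovered by changing the score. The setting is a balanced normal design with identity covariance, one outlying group, Haar projections and nonrandom cut-offs. Write $\kappa=p/m$. Under the growth conditions of Section 3, the results are as follows.

- When $\kappa$ is at least a power of $G$, any vote needs $\kappa^{c\log G/\log\log G}$ projections to come within a power of $\log G$ of the optimal signal size (Theorem 1).
- For $N$ polynomial in $\kappa$, we give a lower bound for all real scores, with no moment or continuity condition. It is attained up to constants when $m$ is a fixed fraction of the paired degrees of freedom (Theorem 2).
- When $\kappa$ is at least a power of $G$, both tests of [21] are powerless below $\sqrt{\min(G,\kappa)}/\log G$, whatever $N$ is (Theorem 3).
- Averaging first and maximizing afterwards attains $\sqrt{\log G}$ once $N\ge\kappa\ge C\log G$ (Theorem 4).

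The main step shows that an ensemble of size $N$ behaves like a polynomial in the data whose degree is of order $1+\log N/\log\kappa$. We then combine influences with anticoncentration, an idea taken from work on the noise sensitivity of polynomial threshold functions [5]. The matching votes use moment matching, as in [7].

Section 2 defines the tests and Section 3 contains the theorems and proofs. Section 4 works out an example, and Section 5 concludes.

## 2. Random projection-based tests

Let $X_{ig}\sim\mathrm{MVN}_p(\mu_g,\Sigma)$ be independent, for $i\le n_0$ and $g\le G$, and put $n=Gn_0$. An orthogonal transformation within each group turns the data into a matrix $Z\in\mathbb R^{n\times p}$. Its first $G$ rows are $Z_g=\sqrt{n_0}\,\overline X_g$, and its other rows are residual contrasts. An RP is a Haar distributed matrix $\Phi\in\mathbb R^{p\times m}$ with $\Phi^{\rm T}\Phi=I_m$.

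### 2.1 Statistics based on the pooled and paired covariance matrices

For a pair $i<j$, let $\xi=\Phi^{\rm T}(Z_i-Z_j)/\sqrt2$, and let $S$ be a projected residual sum of squares matrix with $\nu$ degrees of freedom. The pooled version (PL) uses all groups, so $\nu=n-G$. The paired version (PR) uses groups $i$ and $j$, so $\nu=2n_0-2$. Put
$$T_{ij}=\xi^{\rm T}S^{-1}\xi,\qquad f_{ij}=\frac{\nu-m+1}{m}T_{ij},\qquad U_{ij}=\frac{T_{ij}}{1+T_{ij}}.$$
Under $H_0$ we have $f_{ij}\sim F_{m,\nu-m+1}$. When also $\Sigma=I_p$, we have the classical decomposition
$$\Lambda=S+\xi\xi^{\rm T},\qquad w=\Lambda^{-1/2}\xi,\qquad |w|^2=U_{ij},\tag{1}$$
where $\Lambda$ is standard Wishart with $\nu+1$ degrees of freedom, and $w$ is spherically symmetric and independent of $\Lambda$.

### 2.2 Ensemble test

Let $\omega_1,\dots,\omega_N$ be i.i.d. and independent of $Z$. Each $\omega_u$ consists of an RP $\Phi_u$ and an independent random seed. An *additive ensemble* compares
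$$V=\sum_{u=1}^N h(Z\Phi_u,\omega_u)\tag{2}$$
with a nonrandom cut-off. The *score* $h$ is any measurable real function. It is a *vote* if its values lie in $\{0,1\}$.

In a balanced design, each Bayes factor of [21] is an increasing function of $\max f_{ij}$, and its evidence threshold is chosen to match an $F$ quantile. Accordingly, we define the *Bayes factor ensemble* by the vote
$$h=\mathbf 1\Big\{\max_{i<j}f_{ij}>c_\alpha\Big\},\qquad \Pr(F_{m,\nu-m+1}\le c_\alpha)=(1-\alpha)^{1/\binom G2}.\tag{3}$$

### 2.3 Choice of the alternative

Unless stated otherwise, $\Sigma=I_p$, and all means vanish under $H_0$. Under $H_1$, a uniformly chosen group $J$ has mean
$$\mu_J\sim \mathrm{MVN}_p(0,\eta I_p/n_0),\qquad \eta=s/\sqrt p,$$
and the other means vanish. This is the normal prior of [21], placed on one group. Since $\|\mu_J\|^2$ concentrates at $s\sqrt p/n_0$, we call $s$ the signal size. Throughout,
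$$1\le s\le\sqrt p/2,\qquad x=m\eta^2=s^2/\kappa .$$
The law of $Z$ under $H_1$ is obtained from a standard normal matrix by multiplying row $J$ by $\sqrt{1+\eta}$.

We measure an ensemble by
$$\operatorname{sep}(V)=\sup_t|\Pr\nolimits_1(V>t)-\Pr\nolimits_0(V>t)|,$$
which bounds power minus size at every cut-off. A score is allowed to depend on all the model parameters other than $J$ and $\mu_J$.

If $Z$ is observed on a fixed $d$-dimensional subspace, independence of the rows gives
$$\chi^2(\Pr\nolimits_1,\Pr\nolimits_0)=\frac{(1-\eta^2)^{-d/2}-1}{G}\le\frac{e^{2d\eta^2/3}}{G}.\tag{4}$$
Taking $d=p$ shows that no test of any kind separates the hypotheses when $s\le\sqrt{\log G}$ and $G\to\infty$.

## 3. Theoretical justifications

Each theorem states which of the following conditions it needs.

**Assumption 1.** $G\to\infty$, $\kappa\to\infty$ and $(\log G)^2=o(m)$.

**Assumption 2.** $m/\nu$ converges to a limit in $(0,1)$. The choice in [21] has $m/\nu\approx1/2$.

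**Assumption 3.** $\log G=O(\log\kappa)$.

Expectations and the $L^2$ norm $\|\cdot\|$ refer to standard normal $Z$ unless indicated otherwise, and they also average over $\omega$ and $J$. We write $\operatorname{Kol}$ for Kolmogorov distance. The operator $\Pi_k$ projects onto the Hermite polynomials of total degree $k$, acting for fixed $\omega$. Positive constants $c,C$ may change from line to line. They are absolute in Section 3.1 and in Theorem 1(1).

We use five standard facts.

- **(F1)** Hypercontractivity [10]: for $t\ge2$ and a function $F$ of normal variables, $\|\Pi_kF\|_t\le t^{k/2}\|\Pi_kF\|$ and $\|\Pi_kF\|\le t^{k/2}\|F\|_{t/(t-1)}$.
- **(F2)** Carbery–Wright [2]: a polynomial $Q$ of degree at most $d$ in normal variables, with standard deviation $\sigma>0$, satisfies $\Pr(|Q-t|\le y\sigma)\le Cd\,y^{1/d}$ for all $t$ and all $y>0$.
- **(F3)** Kolmogorov–Rogozin [14]: if a law gives mass at most $1/2$ to every unit interval, its $k$-fold convolution gives mass at most $C/\sqrt k$ to every unit interval.
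- **(F4)** The Gaussian $L^1$ Poincaré inequality [15]: $E|F-EF|\le\sqrt{\pi/2}\,E|\nabla F|$ for $F$ in the Gaussian Sobolev space $W^{1,1}$.
- **(F5)** Under $H_0$ and Assumptions 1 and 2, $\Pr(|f_{ij}-1|>y)\le4e^{-cmy^2}$ for $0<y\le1$. The variables $U_{ij}$ and $\log f_{ij}$ have standard deviations of order $m^{-1/2}$. After standardization, their moments are bounded and their densities converge uniformly to the normal density. These facts follow from chi-square tail bounds and Stirling's formula.

Applying (F2) with $y=\sqrt b$, together with Chebyshev's inequality, gives
$$\|q-Q\|\le b\sigma\ \text{ and }\ \|q_1-Q\|\le b\sigma\quad\Longrightarrow\quad \operatorname{Kol}(q,q_1)\le Cd\,b^{1/(2d)}.\tag{5}$$

### 3.1 Polynomial approximation of an ensemble

Define $(\mathcal Ah)(Z)=E_\omega h(Z\Phi,\omega)$. Let $D_g$ be the operator that multiplies row $g$ of a function's argument by $\sqrt{1+\eta}$. The operator $\mathcal A$ commutes with $D_g$. It also commutes with $\Pi_k$, since $\Phi$ has orthonormal columns. The conditional mean of a score given the data is distributed as $q=\mathcal Ah$ under $H_0$, and as $q_1=D_Jq$ under $H_1$.

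**Lemma 1.** *If $4j^2\le m$ and $k\ge 2j$, then $\|\mathcal A\Pi_kh\|^2\le2\kappa^{-j}\|\Pi_kh\|^2$.*

**Proof:** Put $P=\Phi\Phi^{\rm T}$. A unit vector $Q$ in the range of $\Pi_k$ corresponds to a symmetric unit tensor $A\in(\mathbb R^n\otimes\mathbb R^p)^{\otimes k}$. Its conditional mean $Q_\Phi=E(Q\mid Z\Phi,\Phi)$ corresponds to $P^{\otimes k}A$, with $P$ acting on the factors $\mathbb R^p$. Hence
$$\langle\mathcal Ah,Q\rangle=E(hQ_\Phi),\qquad E(Q_\Phi^2\mid\Phi)=\langle A,P^{\otimes k}A\rangle.\tag{6}$$
It therefore suffices to bound the operator norm $\lambda_k$ of $EP^{\otimes k}$. Since $0\preceq P\preceq I$, we have $\lambda_k\le\lambda_{2j}$.

Regard $EP^{\otimes2j}$ as the self-adjoint map $M\mapsto E(P^{\otimes j}MP^{\otimes j})$ on square matrices. For a linear map that preserves positive semidefiniteness, the spectral radius is an eigenvalue with a positive semidefinite eigenvector [8]. Take the real part of this eigenvector and average it over the orthogonal group. This preserves both the eigenvalue equation and the positive trace. So $\lambda_{2j}$ is attained at an orthogonally invariant tensor.

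By the first fundamental theorem of invariant theory [19], such tensors are spanned by the tensors $e_\pi$ indexed by pairings $\pi$ of $2j$ points. As in [3],
$$\langle e_\pi,e_\rho\rangle=p^{c(\pi,\rho)},\qquad\langle e_\pi,P^{\otimes2j}e_\rho\rangle=m^{c(\pi,\rho)},$$
where $c(\pi,\rho)$ counts the cycles of $\pi\cup\rho$, and $c(\pi,\pi)=j$. By Wick's formula, for $d\ge m$,
$$\sum_\rho d^{c(\pi,\rho)}=E(\chi^2_d)^j\le e^{1/4}d^j.$$
Gershgorin's theorem, applied to the two Gram matrices, now gives
$$\lambda_{2j}\le\frac{e^{1/4}m^j}{(2-e^{1/4})p^j}\le2\kappa^{-j}.\qquad\square$$

**Lemma 2.** *Consider functions of a standard normal matrix with $d$ columns, and let $\eta\le1/2$ and $k\le d$. Then $\Pi_kD_g$ extends to a bounded operator on $L^2$, and $\Pi_kD_g\Pi_l=0$ unless $l-k\in\{0,2,4,\dots\}$. For $i\ge0$,*
$$\|\Pi_kD_g\Pi_{k+2i}\|^2\le4^k(2d\eta^2)^i,\qquad\|\Pi_kD_g\Pi_{\ge k+2i}\|^2\le4^k(2d\eta^2)^ie^{4d\eta^2}.$$

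**Proof:** Let $L_g$ be the likelihood ratio of the dilated row. For a polynomial $Q$, we have $\langle D_gF,Q\rangle=\langle F,L_gD_g^{-1}Q\rangle$ and $L_gD_g^{-1}Q\in L^2$. As $\Pi_k$ has finite rank, this proves boundedness. We may thus compute on polynomials.

Let $\Delta$ be the Laplacian in row $g$, and let $\mathcal N$ multiply a Hermite polynomial by its degree in that row. Evaluation on the Hermite generating function shows that
$$D_g=(1+\eta)^{\mathcal N/2}e^{\eta\Delta/2}.$$
The operator $\Delta$ lowers degree by two and satisfies $\Delta\Delta^*-\Delta^*\Delta=2d+4\mathcal N$. Induction gives $\|\Delta\Pi_l\|^2\le l(d+l-2)$. Therefore
$$\|\Pi_kD_g\Pi_{k+2i}\|^2\le(1+\eta)^k\frac{\eta^{2i}}{4^i\,i!^2}\prod_{l=1}^i(k+2l)(d+k+2l-2)\le4^k(2\eta^2)^i\binom{d+i-1}{i},$$
where we used $k\le d$ and $\binom{k+i}i\le2^{k+i}$.

Consecutive values of the last binomial coefficient have ratio at most $d$, which gives the first bound. For the same reason, the sum of these terms from $i$ onwards is at most $4^k(2d\eta^2)^i(1-2\eta^2)^{-d}$. The second bound follows by Cauchy–Schwarz. $\square$

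For $\kappa\ge2$, define the integer $K\ge1$ and the number $\varepsilon>0$ by
$$\kappa^{K-1}\le N<\kappa^K,\qquad\varepsilon^2=\frac{s^{2K-2}+Nx^Ke^{4x}}{G}+\kappa^{-K}.\tag{7}$$

**Lemma 3.** *Suppose $36K^2\le m$ and $0\le h\le1$. Let $Q=\Pi_{<6K}q$, let $\sigma$ be the standard deviation of $Q$, and let $\tau=\max\{\sqrt{\operatorname{var}(h)/N},\,1/N\}$. For an absolute constant $C_0$,*
$$\|q-Q\|+\|q_1-Q\|\le C_0^K\varepsilon(\sigma+\tau).$$

**Proof:** Both $h$ and $D_gh$ are bounded by one. By Lemma 1, the parts of $q$ and $D_gq$ of degree at least $6K$ have squared norm at most $2\kappa^{-3K}\le2\kappa^{-K}\tau^2$. It remains to bound the average over $g$ of $\|\Pi_{<6K}(D_g-I)q\|^2$.

Let $\Gamma_g$ project onto the products of Hermite polynomials that involve row $g$ and at most $6K$ rows in total. The operator $D_g-I$ annihilates products that do not involve row $g$, and it leaves the factors in other rows unchanged. Hence
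$$\Pi_{<6K}(D_g-I)=\Pi_{<6K}(D_g-I)\Gamma_g,\qquad\sum_g\|\Gamma_gF\|^2\le6K\operatorname{var}(F).\tag{8}$$

Write $q=q^{\rm lo}+\mathcal Ah^{\rm hi}$, where $q^{\rm lo}=\Pi_{<2K}q$ and $h^{\rm hi}=\Pi_{\ge2K}h$. For the first term, use the first bound of Lemma 2 with $d=p$. Only $i\le K-1$ occurs, and $p\eta^2=s^2\ge1$. By (8),
$$\frac1G\sum_g\|(D_g-I)q^{\rm lo}\|^2\le C^Ks^{2K-2}\sigma^2/G.$$

For the second term, let $k<6K$ and $j=\lfloor k/2\rfloor$. By parity, only components of $h^{\rm hi}$ of degree at least $k+2(K-j)_+$ contribute to degree $k$. Lemma 1 and the second bound of Lemma 2, now with $d=m$, give
$$\|\mathcal A\Pi_k(D_g-I)h^{\rm hi}\|^2\le C^K\kappa^{-j}x^{(K-j)_+}e^{4x}\|\Gamma_gh\|^2\le C^Kx^Ke^{4x}\|\Gamma_gh\|^2.$$
The last step uses $1/\kappa\le\min(1,x)$. Sum over $k$, average over $g$, and use (8) together with $\operatorname{var}(h)\le N\tau^2$. $\square$

### 3.2 Power of voting ensembles

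**Theorem 1.** *Let $h$ be any vote.*

1. *If $\kappa\ge2$ and $36K^2\le m$, with $K$ and $\varepsilon$ as in (7), then $\operatorname{sep}(V)\le CK\varepsilon^{1/(24K)}$.*
2. *Suppose Assumptions 1 and 3 hold and $s\le(\log G)^b$ for a fixed $b>0$. Put $c=1/(4b+96)$. If $N\le\kappa^{c\log G/\log\log G}$, then $\operatorname{sep}(V)\to0$.*

**Proof:**

**Part (1).** Put $\epsilon=C_0^K\varepsilon$ and $\bar q=Eh$. We may assume $\epsilon\le1$, since the bound is trivial otherwise. Given the data, $V$ is binomial.

Suppose first that $\sigma\le\sqrt\epsilon\,\tau$. By Lemma 3, both $q$ and $q_1$ lie within $3\sqrt\epsilon\,\tau$ of $\bar q$ in $L^2$. The total variation distance between $\mathrm{Bin}(N,y)$ and $\mathrm{Bin}(N,\bar q)$ is at most $N|y-\bar q|$, by coupling. It is also at most $|y-\bar q|\sqrt{N/\operatorname{var}(h)}$, by Pinsker's inequality. It is thus at most $|y-\bar q|/\tau$, and $\operatorname{sep}(V)\le6\sqrt\epsilon$.

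If $\sigma>\sqrt\epsilon\,\tau$, then (5) applies with $b=2\sqrt\epsilon$ and $d=6K$. A binomial tail probability is a nondecreasing function of the success probability, with values in $[0,1]$. Hence, for every $N$,
$$\operatorname{sep}(V)\le\operatorname{Kol}(q,q_1).\tag{9}$$
The right side is at most $CK\epsilon^{1/(24K)}$, which proves the claim.

**Part (2).** Eventually $K\le2c\log G/\log\log G$, $36K^2\le m$ and $x\le1$. Also $Nx^K\le s^{2K}$. Part (1) gives
$$\operatorname{sep}(V)\le CK\{(s^2G^{-1/K})^{1/48}+\kappa^{-1/48}\}\le CK\{(\log G)^{-1}+\kappa^{-1/48}\}\to0.\qquad\square$$

### 3.3 Detection boundary of additive ensembles

**Theorem 2.** *Suppose Assumption 1 holds and $\log N=O(\log\kappa)$. Let*
$$s_N=\min_{j=1,2,\dots}\sqrt j\,\{G(1+\kappa^j/N)\}^{1/(2j)}.$$

1. *If $s/s_N\to0$, then $\operatorname{sep}(V)\to0$ uniformly over all real scores.*
2. *If $s/s_N\to\infty$ and Assumption 2 holds for the paired statistics, there are a vote and a cut-off for which both error probabilities tend to zero. The vote uses the data only through the paired statistics $f_{ij}$. It may be randomized, and it may be tuned to $s$ and $N$.*

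**Proof:** It suffices to argue along subsequences. We may assume that $K$ is constant, and that $N$ is either constant or tends to infinity.

**Part (1).** Fix any sequence of scores. Taking $j=\lceil\log G\rceil$ shows that $s_N^2\le C\kappa\log G$, so $x=o(\log G)$. If $N$ is constant, condition on the $\omega_u$ and apply (4) with $d\le Nm$. From now on, $N\to\infty$.

*Step 1: $\varepsilon\to0$.* Put $\theta=s/s_N$. If $K\ge2$, the index $j=K-1$ gives $s^{2K-2}/G\le C\theta^{2K-2}$. If $K=1$, this ratio is $1/G$. Each index $j\ge K$ gives $Nx^j/G\le2(\theta^2j)^j$. Therefore
$$\frac{Nx^Ke^{4x}}G\le2\sum_{i\ge0}\frac{4^i}{i!}\{\theta^2(K+i)\}^{K+i}\to0,$$
because this power series in $\theta$ has a positive radius of convergence and no constant term.

*Step 2: relative concentration.* We claim that there is a sequence $r\to0$ such that, for every score $\varphi$ with values in $[0,1]$,
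$$\|\mathcal A\varphi-E\varphi\|+\|D_J\mathcal A\varphi-E\varphi\|\le r\,(E\varphi+1/N).\tag{10}$$
Put $b=E\varphi+1/N$ and apply Lemma 3 to $\varphi$. Since $\tau\le b$, it is enough to show that $\sigma=o(b)$ uniformly in $\varphi$.

Let $t$ be the least even integer exceeding $\log\kappa$. Then $\|\varphi\|_{t/(t-1)}\le b^{1-1/t}\le e^Kb$. Take $Q$ and $A$ as in (6), with $1\le k<6K$. We have
$$\langle A,P^{\otimes k}A\rangle\le\langle A,(P\otimes I)A\rangle.$$
The right side is a convex combination of variables $u^{\rm T}Pu$ with $|u|=1$. Each of these is $\mathrm{Beta}\{m/2,(p-m)/2\}$, with $L^{t/2}$ norm at most $(m+t)/p\le t/\kappa$. Applying (F1) conditionally on $\Phi$ gives $\|Q_\Phi\|_t\le t^{(k+1)/2}\kappa^{-1/2}$. Hölder's inequality in (6) now yields
$$\sigma\le C(\log\kappa)^{3K}\kappa^{-1/2}b,$$
which proves (10).

*Step 3: reduction to a bounded score.* Kolmogorov distance is lower semicontinuous under weak convergence. By adding arbitrarily small normal noise through the seed, we may thus assume that $h$ has a continuous null law.

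Put $\Theta=\min(r^{-1/4},N^{1/4})$ and $\pi=\Theta/N$, so that $\Theta\to\infty$. After an increasing affine transformation of the score,
$$\Pr\nolimits_0(h<0)=\Pr\nolimits_0(h>1)=\pi/2.$$
Call a score *extreme* if it lies outside $[0,1]$. Let $F$ be the null law of an extreme score, and let $\mu$ be the null mean of a nonextreme score. Let $\tilde h$ equal $h$ when $h$ is not extreme, and $\mu$ otherwise. Write $v=\operatorname{var}(\tilde h)$, and let $q,q_1,\sigma,\tau$ now refer to $\tilde h$.

Define, independently of the data,
$$W=(N-k)\mu+\sum_{i=1}^k\zeta_i+\sqrt{Nv}\,\zeta_0,$$
where $k\sim\mathrm{Bin}(N,\pi)$, $\zeta_0\sim N(0,1)$ and $\zeta_1,\zeta_2,\ldots\sim F$ are independent. We claim that, under either hypothesis, the conditional laws given $Z$ satisfy
$$\operatorname{Kol}\big(V,\ W+N\{q(Z)-\mu\}\ \big|\ Z\big)=o_p(1).\tag{11}$$

Given $Z$, the scores are i.i.d. We apply (10) three times.

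- Applied to the indicator of an extreme score, it shows that the conditional probability of an extreme score is $\pi_Z=\pi\{1+O_p(r)\}$. The number of extreme scores can therefore be replaced by $k$, at a total variation cost of $O_p(r\Theta)$. We may also restrict to $\Theta/2\le k\le2\Theta$.
- Applied at $\lceil r^{-1/2}\rceil$ equally spaced quantiles of $F$, it shows that the conditional law of an extreme score is within $O_p(\sqrt r)$ of $F$ in Kolmogorov distance. This distance is subadditive under convolution. So replacing the extreme scores by the $\zeta_i$ costs $O_p(\Theta\sqrt r)=o_p(1)$.
- Applied to $(\tilde h-\mu)_\pm$ and $(\tilde h-\mu)^2$, it gives $q(Z)-\mu=O_p\{r(\sqrt v+1/N)\}$ and $\mathcal A\{(\tilde h-\mu)^2\}=v+O_p\{r(v+1/N)\}$.

A nonextreme score has conditional mean $\mu+\{q(Z)-\mu\}/(1-\pi_Z)$. Uniformly over the above range of $k$, the sum of the $N-k$ nonextreme scores therefore has conditional mean and variance
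$$(N-k)\mu+N\{q(Z)-\mu\}+o_p(1)\qquad\text{and}\qquad Nv+o_p(1+Nv).$$
Given $Z$ and $k$, this sum is independent of the extreme scores.

Along a subsequence, $Nv$ either diverges or stays bounded. If it diverges, the Berry–Esseen theorem gives (11), since the summands lie in $[0,1]$. If it stays bounded, both this sum and its normal replacement differ from $(N-k)\mu+N\{q(Z)-\mu\}$ by $O_p(1)$. By (F3), $\sum_{i=1}^k\zeta_i$ gives mass at most $C/\sqrt\Theta$ to each unit interval. Independent $O_p(1)$ terms are then negligible, and (11) holds again.

*Step 4: conclusion.* By (11),
$$\operatorname{sep}(V)\le\operatorname{Kol}(W+Nq,\ W+Nq_1)+o(1).$$
In both cases of Step 3, $W$ gives mass $o(1)$ to every interval of length $o(N\tau)$. If $\sigma\le\sqrt\varepsilon\,\tau$, Lemma 3 shows that $N(q-\mu)$ and $N(q_1-\mu)$ are $o_p(N\tau)$, so the distance tends to zero. Otherwise, Lemma 3 and (5) give $\operatorname{Kol}(q,q_1)\to0$, and adding the independent variable $W$ cannot increase this distance.

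**Part (2).** Form $M=\lfloor G/2\rfloor$ disjoint pairs, with independent statistics $U_1,\dots,U_M$. With probability tending to one, $J$ belongs to one of these pairs, say the first. The alternative then dilates the contrast of that pair, with $\eta/2$ in place of $\eta$. Call this operator $D$. Lemmas 1 and 2 apply to the matrix of pair contrasts and residuals.

*Step 1: a vote of order $j$.* Let $\phi:[0,1]\to[0,1]$, and put $\pi=E\phi(U_1)$ and $\psi=\phi-\pi$. Suppose that
$$E\{\psi(U_1)U_1^i\}=0\qquad(0\le i<j).\tag{12}$$
Then $\psi(U_a)$ is orthogonal to every polynomial of degree less than $2j$ in the projected data of pair $a$. To see this, average the polynomial over orthogonal transformations of the residual rows. By [19], the result is a polynomial in $(\xi,S)$, of degree less than $2j$ when entries of $S$ count twice. Given $\Lambda$ in (1), it has degree less than $2j$ in $w$. Its conditional mean given $U_a=|w|^2$ is thus a polynomial in $U_a$ of degree less than $j$.

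Draw independent marks $B_a\sim\mathrm{Bernoulli}\{\phi(U_a)\}$. Vote one if $\sum_aB_a>k$, where $k$ is a mode of $\mathrm{Bin}(M-1,\pi)$. By Chebyshev's inequality, the probability $\beta$ of this mode is at least $c(1+G\pi)^{-1/2}$.

Let $A_>$ and $A_=$ be the conditional probabilities, given the $U_a$, that $\sum_{a\ge2}B_a$ exceeds $k$ and equals $k$, respectively. Let $\bar q$ be the null mean of the vote. Averaged over the marks, the vote is
$$A_>+A_=\phi(U_1)=\bar q+\beta\psi(U_1)+R,\qquad R=(A_>-EA_>)+(A_=-\beta)\phi(U_1).$$
Each term in the multilinear expansion of $R$ contains a factor $\psi(U_a)$ with $a\ge2$. So $R$ and $DR$ are orthogonal to all polynomials of degree less than $2j$, and both are bounded by 2. Lemma 1 gives
$$V/N=\bar q+O_p(\kappa^{-j/2}+N^{-1/2})+\begin{cases}0&\text{under }H_0,\\ \beta\Psi&\text{under }H_1,\end{cases}\qquad\Psi=\mathcal AD\psi(U_1).\tag{13}$$
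We now choose $j$ and $\phi$. Write $\tilde U$ for $U_1$ standardized under $H_0$.

*Step 2: bounded $x$.* There is an index $j\le K$ such that
$$\kappa^{-j}+N^{-1}=o(x^j/G).\tag{14}$$
This is immediate if the index minimizing $s_N$ is at most $K$. Otherwise $s_N=o(\sqrt\kappa)$ forces $N>G$. Then $s_N\ge\sqrt\kappa(G/N)^{1/(2K)}$, and $j=K$ works.

Let $\ell$ be a monic polynomial of degree $j$ minimizing $E|\ell(\tilde U)|$, and take $\phi=\mathbf 1\{\ell(\tilde U)>0\}$. The first-order condition for the minimum is (12), with $\pi=1/2$. The sign of $\ell$ changes $j$ times on the support of $\tilde U$, since otherwise it would agree with the sign of a polynomial of lower degree. The same argument applied to a subsequential normal limit, using (F5), shows that the roots stay bounded.

The likelihood ratio of $U_1$ is
$$L=(1-\vartheta)^{m/2}(1-\vartheta U_1)^{-(\nu+1)/2},\qquad\vartheta=\eta/(2+\eta).$$
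Its $j$th derivative with respect to $\tilde U$ is at least $cx^{j/2}L$. Moreover,
$$\log L\ge\tfrac12(\nu+1)\vartheta(U_1-EU_1)-\tfrac12m\vartheta^2,$$
so $L$ is bounded away from zero on bounded sets of $\tilde U$. Subtract from $L$ its interpolating polynomial at the roots of $\ell$. By (12) and the interpolation remainder formula,
$$E\Psi=E(\psi L)=\frac{E\{|\ell(\tilde U)|\,L^{(j)}(\tilde U^*)\}}{2\,j!}\ge cx^{j/2},$$
where $\tilde U^*$ lies in the convex hull of $\tilde U$ and the roots.

The function $D\psi(U_1)$ is even in the data, so it has no components of odd degree. Since $s\to\infty$, Lemmas 1 and 2 give
$$\operatorname{var}\Psi\le C\sum_{i=1}^j\kappa^{-i}x^{j-i}\le Cx^j/s^2=o(x^j).$$
Hence $\beta\Psi\ge cx^{j/2}/\sqrt G$ with probability tending to one. By (13) and (14), a cut-off separates the hypotheses.

*Step 3: $x\to\infty$.* Take $j=K$ and $\mathcal E=\{f_{12}>1+\eta/4\}$. By (F5), $\rho=\Pr_0(\mathcal E)\le4e^{-cx}$, while $\mathcal E$ has probability tending to one under the dilation. Put $\pi=\rho^{1/3}$ and
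$$\phi=\pi+(1-\pi)\mathbf 1_{\mathcal E}-\ell(\tilde U)\mathbf 1\{|\tilde U|\le1\},$$
where $\ell$ is the polynomial of degree less than $j$ for which $\phi-\pi$ satisfies (12).

The linear system defining $\ell$ has a nonsingular limiting Gram matrix. Its right side is $O(\sqrt\rho)=o(\pi)$ by Cauchy–Schwarz. Also, $\mathcal E$ is eventually disjoint from $\{|\tilde U|\le1\}$. Thus $0\le\phi\le1$ eventually, and $\Psi\to1$ in probability.

Since $s_N^2\ge\kappa\min_jj(G/N)^{1/j}\ge\kappa\log(G/N)$, we have $\log_+(G/N)=o(x)$. It follows that $G\pi/N\to0$. If $N\to\infty$, then $\beta\sqrt N\to\infty$, and (13) finishes the proof because $\kappa^{-K}<1/N$. If $N$ is constant, then $G\pi\to0$ and eventually $k=0$. With probability tending to one, $V=0$ under $H_0$ and $V=N$ under $H_1$. $\square$

### 3.4 Power of the Bayes factor ensemble

By Theorem 2, a well-chosen vote keeps improving as $N$ passes successive powers of $\kappa$. The vote (3) meets a barrier that no value of $N$ removes.

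**Theorem 3.** *Suppose Assumptions 1–3 hold and $\alpha\in(0,1/4)$ is fixed. Let $h$ be the vote (3), in either the PL or the PR version. If*
$$s=o\big(\sqrt{\min(G,\kappa)}/\log G\big),$$
*then $\sup_{N\ge1}\operatorname{sep}(V)\to0$.*

**Proof:** A single pair gives a lower bound on $\bar q=Eh$, and the union bound gives an upper bound:
$$\alpha G^{-2}\le\bar q\le-\log(1-\alpha)<1/2.$$
Put $b=2\bar q/G$ and $t=\lceil\log G\rceil$. By Assumption 3, there is a fixed $j$ with $\kappa^{-j}\le b^2/\kappa$ eventually. Let $Q=\Pi_{<2j}q$, with standard deviation $\sigma$. Lemma 1 gives $\|q-Q\|\le Cb/\sqrt\kappa$.

*Step 1: the effect of one group.* Let $e_g$ indicate that some pair exceeds $c_\alpha$ and that every such pair contains $g$. Then $\sum_ge_g\le2h$, so $Ee_g\le b$ by symmetry. The function $h-e_g$ does not depend on row $g$. Hence
$$D_gq-q=\mathcal A(D_ge_g-e_g).$$

Since $b^{-1/t}$ is bounded, (F1) gives $\|\Pi_ke_g\|\le Ct^{k/2}b$ for all $k$. Lemma 2 with $k=0$, together with $t\sqrt x\to0$, gives
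$$|ED_ge_g-Ee_g|\le Cb\sum_{i\ge1}(2x)^{i/2}t^i\le Cbt\sqrt x.$$
In particular $ED_ge_g\le2b$ eventually, so $D_ge_g$ obeys the same Hermite bounds. Both indicators are even in the data. By Lemma 1, each of $\mathcal Ae_g$ and $\mathcal AD_ge_g$ has variance at most
$$Cb^2\sum_{i=1}^{j-1}(t^2/\kappa)^i+2\kappa^{-j}\le Cb^2t^2/\kappa.$$
Consequently,
$$\|q-Q\|+\|q_1-Q\|\le C\,\frac{\bar q\,ts}{G\sqrt\kappa}.\tag{15}$$

*Step 2: the null fluctuation.* Let $y=\max_{i<j}\log T_{ij}$, and write $h=\mathbf 1\{y>y_0\}$. By (F5), $c_\alpha\to1$, so $y_0$ is bounded.

Multiplying all $G$ mean rows by $e^{u/2}$ adds $u$ to $y$. This shows that $y$ has a smooth density $\rho$. Differentiating the normal density at $u=0$ gives
$$\operatorname{cov}\Big(q,\sum_g|Z_g|^2\Big)=2\rho(y_0).$$
The sum is a quadratic polynomial with variance $2Gp$. Hence
$$\sigma\ge\rho(y_0)/\sqrt{Gp}.\tag{16}$$

To bound $\rho(y_0)$ from below, differentiate $T=T_{ij}$ with respect to the projected data. This gives $|\nabla T|^2=4(1+T)|S^{-1}\xi|^2$, and $S^{-1}\xi=(1+T)\Lambda^{-1}\xi$. By (1),
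$$|\nabla\log T|^2=\frac{4(1+T)^2}{T\chi_{ij}},\qquad\chi_{ij}=\frac{|w|^2}{w^{\rm T}\Lambda^{-1}w}\sim\chi^2_{\nu-m+2},$$
and $\chi_{ij}$ is independent of $T$.

Apply (F4) to $\min\{1,(y-y_0)_+/u\}$. This bounded function is locally Lipschitz off an algebraic set of codimension at least two, and its gradient is integrable, so it lies in $W^{1,1}$. Split the expectation of the gradient according to whether the maximizing pair has $\chi_{ij}\ge(\nu-m)/2$. Where this fails, sum over pairs and use the independence above, the chi-square lower tail, and the bound $C\sqrt m$ on the density of $\log T_{ij}$. Letting $u\downarrow0$ yields
$$\bar q\le2\bar q(1-\bar q)\le Cm^{-1/2}\rho(y_0)+CG^2\sqrt m\,e^{-cm}.$$
The last term is $o(\bar q)$ by Assumption 1. Thus $\rho(y_0)\ge c\sqrt m\,\bar q$, and (16) gives $\sigma\ge c\bar q/\sqrt{G\kappa}$.

The right side of (15) is therefore at most $C\sigma ts/\sqrt G=o(\sigma)$. The result follows from (5) and (9). $\square$

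### 3.5 Consistency of separate tallies

Let $V_{ij}$ count the projections for which $f_{ij}$ exceeds its null median, and put $\gamma=1/\lfloor\kappa\rfloor+1/N$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, for either PL or PR. There is a constant $C$, depending only on $\lim m/\nu$, with the following property. If*
$$\min(N,\kappa)\ge C\log G\qquad\text{and}\qquad s\ge C\sqrt{(1+\kappa/N)\log G},$$
*then the test that rejects when $\max_{i<j}V_{ij}/N>1/2+\sqrt{2\gamma\log G}$ has both error probabilities tending to zero.*

**Proof:** We use Hoeffding's blocking argument [9], conditionally on $J$. Split the columns of a Haar orthogonal matrix into $\lfloor\kappa\rfloor$ blocks of size $m$, discarding any remainder. Given this matrix, the projected data sets are i.i.d., with a law that does not depend on the matrix.

Hence $E(V_{ij}/N\mid Z)$ is an average, over the orthogonal matrix, of means of $\lfloor\kappa\rfloor$ independent votes. Apply Jensen's inequality and Hoeffding's lemma to this average, and apply Hoeffding's lemma to $V_{ij}$ given $Z$. Each one-sided deviation of $V_{ij}/N$ from its mean by more than $y$ then has probability at most $e^{-2y^2/\gamma}$.

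Under $H_0$ the mean is $1/2$, so the size is at most $G^{-2}$. Under $H_1$, a pair containing $J$ has $f_{ij}\sim(1+\eta/2)F_{m,\nu-m+1}$. By (F5), the mean of its tally divided by $N$ is at least $1/2+c\min(1,\sqrt x)$. For large $C$ this exceeds $1/2+2\sqrt{2\gamma\log G}$, so the power is at least $1-G^{-4}$. $\square$

**Remarks:**

1. By (4) and Theorem 4, separate tallies attain the optimal order $\sqrt{\log G}$ when $N\ge\kappa\ge C\log G$. They use the same statistics $f_{ij}(\Phi_u)$ as (3), so the loss in Theorem 3 comes entirely from how those statistics are combined. Pairwise proportions of this kind appear in the data analysis of [21] as a descriptive summary.

2. The null law of an RP ensemble can depend on $\Sigma$ [16], and our cut-offs are for $\Sigma=I_p$. The paired tests in Theorems 2 and 4 can be given level $\alpha$ for every common mean and covariance, as follows.
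   - Divide each group's rows of $Z$ into $B=\lceil1/\alpha\rceil$ blocks of size $\lfloor n_0/B\rfloor$, with the first block starting at $Z_g$.
   - Treat the first row of each block as the mean row, and compute the $B$ statistics with independent projections and seeds.
   - Reject if the first statistic is strictly the largest.

   The statistics are i.i.d. under every null distribution, and the last $B-1$ keep their null law under $H_1$. The consistency statements thus remain valid, with $\nu=2\lfloor n_0/B\rfloor-2$ in Assumption 2.

## 4. Application

Take $n_0=m=G^2$ and $p=G^4$, and use the paired statistics. Then $\kappa=G^2$, Assumptions 1–3 hold, and the number of groups is small relative to the group size. Table 1 evaluates the three bounds.

**Table 1.** Order of the signal size $s$. The optimum over all tests is $\sqrt{\log G}$.

| Projections $N$ | Best additive ensemble: necessary and sufficient | Bayes factor ensemble: necessary | Separate tallies: sufficient |
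|---|---|---|---|
| $G$ | $G$ | $G$ | $\sqrt{G\log G}$ |
| $G^2$ to $G^3$ | $G^{1/2}$ | $G^{1/2}$ | $\sqrt{\log G}$ |
| $G^4$ to $G^{11/2}$ | $G^{1/4}$ | $G^{1/2}/\log G$ | $\sqrt{\log G}$ |
| $G^{2j}$, fixed $j\ge3$ | $G^{1/(2j)}$ | $G^{1/2}/\log G$ | $\sqrt{\log G}$ |

The boundary has flat stretches. A component of degree $2j$ in the data can detect a signal of size $G^{1/(2j)}$, but averaging over projections shrinks it by a factor of order $\kappa^{-j/2}$. It becomes fully usable only when the Monte Carlo error $N^{-1/2}$ falls to that level.

## 5. Conclusion

With many groups, reducing each projection to one number and summing limits the power of an RP test, whatever Bayes factor or threshold is used. For one outlying group and polynomially many projections, Theorem 2 determines this limit up to constants. When $p/m$ is at least a power of $G$, the Bayes factor ensemble loses a power of $G$ for every ensemble size, and reversing the order of the maximum and the average removes the loss. These findings do not contradict the consistency theorems of [21], which keep $G$ fixed.

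Our lower bounds are proved for Haar projections and nonrandom cut-offs. Sparse projections and permutation cut-offs are not covered, and the power guarantees are for identity covariance. For superpolynomial $N$, Theorem 1 bounds voting ensembles, but we have not determined the exact boundary.
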